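# Robust Wasserstein k-center Clustering: Coresets with Optimal Dependence on the Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Wasserstein center clustering (RWC-clustering) represents a set of noisy probability measures by $k$ clean centers. Its known coreset has size $\mathcal O((R/r)^{2\,\mathsf{ddim}})$, where $R$ and $\mathsf{ddim}$ are the Wasserstein radius and doubling dimension of the noisy data, and $r$ is the tolerated error. However, outliers can make $R/r$ arbitrarily large. For general measures, we halve the exponent and prove that $\mathsf{ddim}$ is optimal. Our main result is an exponential improvement in $R/r$ for point clouds in a doubling space: with the other parameters fixed, we construct a coreset of size $(\log (R/r))^{k-1+o(1)}$ that is valid for all centers. The construction is deterministic, and the exponent $k-1$ is optimal already on the real line. Finally, we show that a polylogarithmic bound is impossible if either the equal weights or the doubling ground space is dropped.

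## 1 Introduction

In the metric $k$-center problem, a dataset $Q$ must be covered by $k$ balls of the smallest possible radius:

$$\min_{|C|\le k}\ \max_{\mu\in Q}\ \min_{\nu\in C}\ \mathrm{dist}(\mu,\nu).$$

When the data items are shapes or scans, they are naturally modeled as probability measures, and part of each measure may be noise. For this setting, Anonymous [2025] introduced RWC-clustering, which replaces $\mathrm{dist}$ by the robust Wasserstein distance of Nietert et al. [2022].

The main theorem of that paper (Theorem 4.2 there) gives an $\epsilon$-coreset of size $\mathcal O((R/r)^{2\,\mathsf{ddim}})$. Here $r$ is of order $\epsilon\Gamma$, and $\Gamma/2$ is a computable lower bound on the optimum. To our knowledge, no smaller bound was known. That coreset is a cover of $Q$ under the ordinary Wasserstein distance, so its size is polynomial in the magnitude of the outliers. In a metric space, one would remove $R$ by covering each of the $k$ clusters separately. This fails here, because a cluster of robust radius zero can have any Wasserstein diameter.

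**Our contributions:**

- For general measures, we obtain size $(8R/r)^{\mathsf{ddim}}$ and a lower bound with the same exponent. The upper bound is a standard net argument.
- For point clouds in a doubling space, which is the data model in all experiments of Anonymous [2025], we obtain size $(\log(R/r))^{k-1+o(1)}$. This is our main result. It makes no assumption on the doubling dimension of $Q$ or on the positions of the outliers.
- For $n$-point clouds in dimension $D$, the remaining factor is exponential in $knD$. If each cloud has $t$ outliers, it can be made exponential only in $ktD$, at the price of a packing number of the unknown clean data.
- We prove that the exponent $k-1$, the exponential dependence on $ktD$, and both assumptions of the main result are necessary.

### 1.1 Other related works

**Robust coresets.** Wang et al. [2024] construct coresets for the robust Wasserstein barycenter. Their objective is a sum with one center, and their guarantee holds near a given anchor. Coresets for clustering with outliers, such as those of Huang et al. [2026], discard whole data items, whereas we discard mass inside every item.

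**Coresets without the triangle inequality.** Jubran et al. [2020] cluster finite sets, and Braverman et al. [2021a] cluster points with missing values. In both works the centers are points. The closest result in form is that of Edwards and Varadarajan [2005], whose coresets for covering integer points by $k$ slabs are polylogarithmic in the coordinate range. These works do not treat transport costs.

**Tools.** We use padded partitions [Gupta et al., 2003, Bartal et al., 2019], greedy transport on a tree [Backurs et al., 2020], heavy paths [Sleator and Tarjan, 1983], hashing modulo primes [Fredman et al., 1984], and iterated size reduction [Braverman et al., 2021b]. Answering every query from one of a few fixed orderings is the idea of Chan et al. [2020], who apply it to near neighbors. The new ingredients are Lemmas B.2 and B.3.

## 2 Preliminaries

**Notations:** Write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Fix a metric space $(\mathcal X,\mathrm{dist})$, an order $z\ge1$, an outlier mass $\zeta\in[0,1)$, and $\epsilon\in(0,1/2)$. Constants in $\mathcal O(\cdot)$ may depend on $z$. Let $\mathcal P(\mathcal X)$ be the probability measures with finite $z$-th moment. The input $Q\subseteq\mathcal P(\mathcal X)$ consists of $m$ measures, each with at most $n$ atoms.

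A *cloud* $x$ is a multiset of $n$ points, identified with the uniform measure on it. We write $x(u)$ for the number of its points in a set $u$. Repetitions are allowed, so histograms with denominator $n$ are clouds.

**Robust Wasserstein distance:** Let $W$ be the $z$-th Wasserstein distance, and let $\mathcal T$ be the time to evaluate it on two inputs. The *trimmings* of $\mu$ form the set $\mathsf{Set}(\mu)=\{\lambda\in\mathcal P(\mathcal X):\lambda\le\mu/(1-\zeta)\}$. The one-sided and two-sided robust distances are

$$\mathcal W(\mu,\nu)=\min_{\lambda\in\mathsf{Set}(\mu)}W(\lambda,\nu),\qquad \widetilde{\mathcal W}(\mu,\xi)=\min_{\lambda\in\mathsf{Set}(\xi)}\mathcal W(\mu,\lambda).$$

**Definition 2.1 (RWC-clustering and coreset).** For $C\subseteq\mathcal P(\mathcal X)$, let $\mathsf{cost}(Q,C)=\max_{\mu\in Q}\min_{\nu\in C}\mathcal W(\mu,\nu)$. A subset $S\subseteq Q$ is an *$\epsilon$-coreset* if

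$$\mathsf{cost}(S,C)\ge(1-\epsilon)\,\mathsf{cost}(Q,C)\quad\text{whenever }1\le|C|\le k.$$

The inequality $\mathsf{cost}(S,C)\le\mathsf{cost}(Q,C)$ is automatic.

**Anchor:** Following Anonymous [2025], choose $k$ measures by the farthest-first rule of Gonzalez [1985] under $\widetilde{\mathcal W}$. Let $\Gamma$ be the largest $\widetilde{\mathcal W}$-distance from a member of $Q$ to the chosen set. Their Theorem 4.1 gives

$$\Gamma\le2\,\mathsf{cost}(Q,C)\quad\text{whenever }|C|\le k.\tag{1}$$

Indeed, the chosen measures and the farthest remaining one are pairwise at least $\Gamma$ apart. Two of them share a nearest center, and the triangle inequality for $W$ gives (1).

We assume $\Gamma>0$; see Remark 4.5 otherwise. Let $R$ be half the diameter of $(Q,W)$, and let $\mathsf{ddim}$ be its doubling dimension. Set

$$r=(1-\zeta)^{1/z}\epsilon\Gamma/16,\qquad L=\log(4+R/r).$$

Since $\Gamma\le 2R$, we have $R/r\ge8$.

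**Organization:** Section 3 explains the idea and gives the algorithm. Section 4 states the guarantees and lower bounds. The appendices contain all proofs.

## 3 Our intuition and algorithms

Fix a cloud $x$ and a center $\nu$. Call a cloud $y$ *cheap* if $\mathcal W(y,\nu)<(1-\epsilon)\mathcal W(x,\nu)$. We may discard $x$ if, for every choice of $k$ centers, we keep a cloud that is cheap for none of them.

**Example 3.1 (Intuition).** Let $\zeta n\ge2$. On the line, consider the clouds made of $n-2$ copies of $0$ and the points $M+4^{l_1}$ and $2M+4^{l_2}$, where $0\le l_1,l_2\le h$ and $M$ is large. Let $\nu$ put small masses at $M$ and $2M$ and the rest at $0$, tuned so that $x$ pays equally for the two small masses.

A cloud in which either exponent exceeds that of $x$ pays more than $x$. Hence every cheap cloud has a strictly smaller sum $l_1+l_2$. Although the cost involves two scales, one score with $\mathcal O(h)$ values separates $x$ from all cheap clouds.

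We show that this happens in general. A *test* is a function $\Phi$ that gives each cloud either a score or the value $\infty$, with $\mathcal O(L)$ possible scores when $n$ is fixed. Lemma B.3 constructs a small family of tests such that, for every $x$ and $\nu$, one of them satisfies

$$\Phi(x)<\infty\quad\text{and}\quad\Phi(x)<\Phi(y)\ \text{ for every cheap }y.\tag{2}$$

### 3.1 Algorithm

**Selection step:** For each $k$-tuple $(\Phi_1,\dots,\Phi_k)$ of tests, take the clouds whose $k$ scores are finite. Bucket them by their first $k-1$ scores. From each bucket, keep one cloud that minimizes $\Phi_k$. The last score is only minimized, which is why the exponent is $k-1$.

**Algorithm 1: Coreset for point clouds**

**Input:** clouds $Q$, and parameters $k,\epsilon,r$ and $t\in[n]$.

1. ▷ *Grouping.* Maintain a list of *cores*, which are multisets of $n-t$ points. Process each $y\in Q$ as follows. If no $n-t$ points of $y$ are within $W$-distance $r$ of a listed core, add all $(n-t)$-point sub-multisets of $y$ to the list. Then assign $y$ to a core within distance $r$ of $n-t$ of its points, and replace those points by the core. If $t=n$, there is one group and its core is empty.
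2. ▷ *Snapping.* Compute an $r$-net of all input points, and move every point to its nearest net point.
3. ▷ *Selection.* In each group, of current size $N\ge2$, run the selection step with accuracy $\epsilon/(4\log N)$. Repeat until a round keeps one cloud or more than $\sqrt N$ clouds.

**Output:** one original cloud for each surviving cloud.

**Time complexity:** Each comparison in Step 1 is a minimum-cost matching. The algorithm is deterministic and takes $m^{\mathcal O(1)}(2^Dkn\log m/\epsilon)^{\mathcal O(ktD)}$ time, where $D$ is the doubling dimension of $\mathcal X$.

## 4 Acceleration

We first treat the setting of Anonymous [2025] with no additional assumptions.

**Theorem 4.1 (General measures).** *Every $r$-net of $(Q,W)$ is an $\epsilon$-coreset of size at most $(8R/r)^{\mathsf{ddim}}$. One can be computed in $2^{\mathcal O(\mathsf{ddim})}\,m\,\mathcal T\log(R/r)$ time.*

For point clouds, the dependence on $R/r$ drops exponentially.

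**Theorem 4.2 (Point clouds).** *Let $\mathcal X$ have doubling dimension at most $D$, where $D\ge1$. Let $Q$ consist of $n$-point clouds, and let $t\in[n]$. Algorithm 1 outputs an $\epsilon$-coreset $S$ with*

$$|S|\le N_t\cdot L^{k-1}\cdot\left(\frac{2^Dkn\log L}{\epsilon}\right)^{\mathcal O(ktD)}.$$

*Here $N_n=1$. For $t<n$, one may take $N_t=\max(1,8R_0/r)^{\mathsf{ddim}_0}$, where $R_0$ and $\mathsf{ddim}_0$ are the half-diameter and doubling dimension under $W$ of any set $Q^0$ obtained by deleting $t$ points from each cloud. The algorithm does not need to know $Q^0$.*

With $t=n$ and fixed $k,n,D,\epsilon$, the size is $L^{k-1+o(1)}$ for every input. If each cloud has $t$ outliers, then $Q^0$ can be the clean dataset. The polynomial factor then involves only the radius and dimension of the clean data.

**Theorem 4.3 (Lower bounds).** *In each of the following cases there is a set $Q$ with $\Gamma>0$ whose only $\epsilon$-coreset is $Q$ itself. In (a), (b) and (d), $Q$ can be arbitrarily large.*

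*(a) For any $k,d\ge1$ and $\zeta\in(0,1)$: a set of two-atom measures with $\mathsf{ddim}\le d$ and $|Q|=(2R/(\epsilon\Gamma))^{d}$. For $\zeta=1/2$ they are two-point clouds.*

*(b) For fixed $k\ge2$, $\epsilon$, $\zeta$ and $n$ with $\zeta n\ge k$: a set of clouds in $\mathbb R$ with $N_k=\mathcal O(1)$ and $|Q|=\Omega(L^{k-1})$.*

*(c) For $z=2$, $\epsilon<1/16$, $t\le\zeta n$ and $td\ge2$: a set of clouds in $\mathbb R^{d+1}$ with $|Q|\ge(16\epsilon)^{-k(td-1)/2}$. As $\epsilon\to0$ with the other parameters fixed, $L=\mathcal O(\log(1/\epsilon))$ and $N_t=\epsilon^{-\mathcal O(1)}$ with an absolute exponent.*

*(d) For $k=2$ and $\zeta=1/3$: a set of two-atom measures on $\mathbb R$ with $|Q|=\Omega((R/\Gamma)^z)$.*

Parts (a) and (b) show that the exponents $\mathsf{ddim}$ and $k-1$ are optimal. Part (c) shows that the exponent of $1/\epsilon$ has the right order. Parts (a) and (d) show that Theorem 4.2 fails without a doubling ground space and fails for arbitrary weights, respectively. Arbitrary weights can still be handled if the outlier mass may change slightly. A subscript on $\mathsf{cost}$ indicates this mass.

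**Corollary 4.4.** *Let $\mathcal X$ be as in Theorem 4.2, let all input atoms have weight at least $\alpha$, and let $0<\eta\le\zeta$. One can compute $S\subseteq Q$ of size $L^{k-1}(2^Dk\log L/(\alpha\eta\epsilon))^{\mathcal O(knD)}$ such that $\mathsf{cost}_{\zeta-\eta}(S,C)\ge(1-\epsilon)\,\mathsf{cost}_\zeta(Q,C)$ whenever $|C|\le k$.*

**Remark 4.5 (Vanishing anchor and unknown noise mass).** Step 3 uses neither $\Gamma$ nor $\zeta$. For clouds in a grid $[U]^d$, running it alone with $t=n$ gives size $(\log U)^{k-1+o(1)}$, by Proposition B.4. The output is a coreset for all $\zeta$ simultaneously. This holds even when $\Gamma=0$, where bounds in terms of $R/r$ are vacuous.

## 5 Conclusion and future work

We determined the exponents with which coresets for RWC-clustering depend on the aspect ratio: $\mathsf{ddim}$ on $R/r$ for general measures, and $k-1$ on $\log(R/r)$ for point clouds in doubling spaces. It remains open whether the powers of $\log L$ in Theorem 4.2 can be removed.

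## References

Anonymous. Robust Wasserstein k-center clustering: Algorithms and acceleration. Submission to NeurIPS, 2025.

A. Backurs, Y. Dong, P. Indyk, I. Razenshteyn, and T. Wagner. Scalable nearest neighbor search for optimal transport. ICML, 2020.

Y. Bartal, N. Fandina, and O. Neiman. Covering metric spaces by few trees. ICALP, 2019.

A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. ICML, 2006.

V. Braverman, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for clustering with missing values. NeurIPS, 2021a.

V. Braverman, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for clustering in excluded-minor graphs and beyond. SODA, 2021b.

T. M. Chan, S. Har-Peled, and M. Jones. On locality-sensitive orderings and their applications. SIAM Journal on Computing, 2020.

M. Edwards and K. Varadarajan. No coreset, no cry: II. FSTTCS, 2005.

M. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with O(1) worst case access time. Journal of the ACM, 1984.

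T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoretical Computer Science, 1985.

A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. FOCS, 2003.

P. Huang, Y. Li, and X. Wu. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063, 2026.

I. Jubran, M. Tukan, A. Maalouf, and D. Feldman. Sets clustering. ICML, 2020.

R. Krauthgamer and J. R. Lee. Navigating nets: Simple algorithms for proximity search. SODA, 2004.

S. Nietert, Z. Goldfeld, and R. Cummings. Outlier-robust optimal transport: Duality, structure, and statistical analysis. AISTATS, 2022.

D. Sleator and R. Tarjan. A data structure for dynamic trees. Journal of Computer and System Sciences, 1983.

X. Wang, J. Huang, Q. Yang, and J. Zhang. On robust Wasserstein barycenter: The model and algorithm. SDM, 2024.

**Limitations:** This work is theoretical. The last factor in Theorem 4.2 is large, so Theorem 4.1 gives the smaller bound at moderate aspect ratios. The lower bounds concern coresets that are subsets of the input.

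## A Other preliminaries

A metric space has *doubling dimension* at most $d$ if each ball can be covered by $2^d$ balls of half its radius. A set is *$\sigma$-separated* if its pairwise distances exceed $\sigma$. A *$\sigma$-net* is a maximal $\sigma$-separated subset. Halving a radius $\varrho$ until it is at most $\sigma/2$ gives the packing bound:

$$\text{a }\sigma\text{-separated subset of a ball of radius }\varrho\text{ has at most }\max(1,4\varrho/\sigma)^d\text{ points.}\tag{3}$$

The next lemma is the order-$z$ form of the stability argument of Anonymous [2025].

**Lemma A.1.** $|\mathcal W(\mu,\nu)-\mathcal W(\xi,\nu)|\le(1-\zeta)^{-1/z}W(\mu,\xi)$.

*Proof.* Let $\lambda\in\mathsf{Set}(\mu)$. Multiply an optimal coupling of $\mu$ and $\xi$ by the density $d\lambda/d\mu\le1/(1-\zeta)$. This couples $\lambda$ with some $\lambda'\in\mathsf{Set}(\xi)$ and shows $W(\lambda,\lambda')^z\le W(\mu,\xi)^z/(1-\zeta)$. The triangle inequality and symmetry finish the proof. □

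## B Omitted proofs and details

### B.1 General measures (Theorem 4.1)

By Lemma A.1, passing to an $r$-net lowers any cost by at most $\epsilon\Gamma/16$. Thus (1) gives the coreset property, and (3) gives the size.

To compute the net, we use the insertion procedure of Krauthgamer and Lee [2004] and Beygelzimer et al. [2006]. Let $h\ge0$ be minimal such that $Q$ lies within $2^hr$ of its first measure. Maintain sets $S_0\supseteq\dots\supseteq S_h$, initially containing only that measure. The set $S_l$ is $2^lr$-separated, and for $l<h$ each member has a parent in $S_{l+1}$ within $2^{l+1}r$.

For a new $\mu$, list the members of $S_l$ within $2^{l+1}r$ of $\mu$, for $l=h,\dots,0$. Each is a child of a member of the preceding list. By (3), lists and sets of children have size at most $8^{\mathsf{ddim}}$. Take the least $l$ with $W(\mu,S_l)\le2^lr$, and insert $\mu$ into $S_0,\dots,S_{l-1}$. The invariants persist, and the final $S_0$ is an $r$-net. □

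### B.2 Hierarchies

In Sections B.2–B.4, all clouds are supported in a finite set $P\subseteq\mathcal X$ with $|P|\ge2$. Centers remain arbitrary. A *scale* of $P$ is an integer $i$ such that some distance in $P$ lies in $[2^i,2^{i+1})$. Suppose that $P$ has at most $H$ scales, where $H\ge2$. Set

$$K=\lceil7n^3(4/\epsilon)^z\rceil,\qquad J=2K\cdot12^D+1,\qquad G=8n^2/\epsilon^2,$$

taking $D$ to be an integer. Let $\Lambda$ be the least power of two exceeding $32J+G$, and let $b=(64\Lambda)^D$. Thus $b=(2^Dn/\epsilon)^{\mathcal O(D)}$.

A level $\ell\in\mathbb Z$ is *occupied* if some distance in $P$ lies in $[\Lambda^\ell,\Lambda^{\ell+1})$. It is *relevant* if $\ell$ or $\ell-1$ is occupied. At most $2H$ levels are relevant.

A *hierarchy* is a nested sequence of partitions of $P$, from singletons to $\{P\}$. It has one partition for each level from the lowest occupied level $\ell_0$ to four above the highest. We view it as a tree of *cells*; equal sets on different levels are different cells. A *fork* is a cell with at least two children. For $\ell>\ell_0$, the pair $(q,\ell)$ is *padded* if the level-$\ell$ cell of $q$ contains every point of $P$ within $\Lambda^{\ell-1}$ of $q$.

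**Lemma B.1.** *One can construct $J$ hierarchies in which every level-$\ell$ cell has diameter less than $\Lambda^\ell$ and at most $b$ children, and such that each pair $(q,\ell)$ is padded in all but at most $12^D$ of them.*

*Proof.* Put $\sigma_\ell=\Lambda^\ell/8$, and fix an ordered $\sigma_\ell$-net of $P$ for each level. At level $\ell_0$, the net is $P$ and the cells are singletons. Hierarchy $j\in\{0,\dots,J-1\}$ forms level $\ell$ as follows. Choose a representative point in each cell of level $\ell-1$. Assign that cell to the first net point within $(1+j/J)\sigma_\ell$ of its representative. Merge the cells assigned to the same net point.

By induction, the diameter is at most $4\sigma_\ell+2\Lambda^{\ell-1}<\Lambda^\ell$. The children of a cell correspond to distinct points of the $\sigma_{\ell-1}$-net in a ball of radius $2\Lambda^\ell$. By (3), there are at most $b$.

If $\mathrm{dist}(p,q)\le\Lambda^{\ell-1}$, the representative of the cell of $p$ is within $2\Lambda^{\ell-1}$ of $q$. Hence $(q,\ell)$ is padded unless some net point $o$ satisfies

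$$|\mathrm{dist}(q,o)-(1+j/J)\sigma_\ell|\le2\Lambda^{\ell-1}.$$

Such points lie within $3\sigma_\ell$ of $q$, so there are at most $12^D$. Each affects at most one $j$, because $\sigma_\ell/J>4\Lambda^{\ell-1}$. □

If $\ell-2$ and $\ell-1$ are unoccupied, the cells on both levels $\ell-1$ and $\ell$ are the classes of the equivalence relation $\mathrm{dist}<\Lambda^{\ell-2}$. So only $\mathcal O(H)$ levels need to be computed.

### B.3 Witnesses for cheap clouds

The next lemma says that each cheap cloud has a surplus over $x$ in some cell, and that *all* cheap clouds have that many points near the cell. Write $u^{+}$ for the ancestor three levels above a cell $u$.

**Lemma B.2.** *For every cloud $x$ and center $\nu$, one of the $J$ hierarchies has a set $\mathcal V$ of at most $2K$ forks with the following property. Every cheap cloud $y$ has a* witness*, namely a cell $u$ on a relevant level, with parent $v\in\mathcal V$, such that:*

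- *(W1) $y(u)>x(u)$;*
- *(W2) $x$ has a point in $v\setminus u$;*
- *(W3) $y'(u^+)>x(u)$ for every cheap cloud $y'$.*

*Proof.* Put $\tau=\mathcal W(x,\nu)$ and $\delta=\epsilon/2$. If $\tau=0$, no cloud is cheap, so assume $\tau>0$. Let $c=1/((1-\zeta)n)$, the largest mass that a trimming can give to one point of a cloud.

**Choosing the hierarchy.** For $q\in\operatorname{supp}x$ and an occupied level $\ell$, let

$$A(q,\ell)=\{s\in\mathcal X:\Lambda^\ell/2<\mathrm{dist}(q,s)<\Lambda^{\ell+2}\}.$$

Call $(q,\ell)$ *active* if $\int_{A(q,\ell)}\mathrm{dist}(q,s)^z\,d\nu(s)\ge(\delta\tau)^z/n^2$.

Fix $q$. For at most $4n$ levels $\ell$, some point of $x$ has distance from $q$ in $[\Lambda^{\ell-1},\Lambda^{\ell+3})$. On every other level, each $s\in A(q,\ell)$ satisfies $\mathrm{dist}(s,\operatorname{supp}x)\ge\mathrm{dist}(q,s)/2$. Each $s$ lies in at most three of the sets $A(q,\ell)$, and

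$$\int\mathrm{dist}(s,\operatorname{supp}x)^z\,d\nu(s)\le\tau^z.$$

So at most $3n^2(2/\delta)^z$ of these other levels are active. Summing over $q$ gives at most $K$ active pairs.

By Lemma B.1 and the choice of $J$, some hierarchy pads $(q,\ell+2)$ and $(q,\ell+3)$ for all active $(q,\ell)$. Fix it. Let $\mathcal V$ consist of the forks that contain $q$ and lie on level $\ell+1$ or $\ell+2$, for an active $(q,\ell)$.

**Finding the witness.** Let $y$ be cheap, and choose $\lambda\in\mathsf{Set}(y)$ with $W(\lambda,\nu)<(1-\epsilon)\tau$. Give each point of $x$ capacity $c$. Process the cells from the bottom up. In each cell, send as much as possible of its unsent $\lambda$-mass to its unused capacity. Since $cn\ge1$, all mass is sent. Let $f_{pq}$ be the mass sent from location $p$ to location $q$.

Glue this flow to an optimal coupling of $\lambda$ and $\nu$. We obtain a random triple $(p,q,s)$ in which $s$ has law $\nu$ and the law of $q$ is a trimming of $x$. Therefore

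$$\|\mathrm{dist}(q,s)\|_z\ge\tau,\qquad\|\mathrm{dist}(p,s)\|_z<(1-\epsilon)\tau.$$

Let $E$ be the event $\mathrm{dist}(p,s)<(1-\delta)\,\mathrm{dist}(q,s)$. Minkowski's inequality gives

$$\|\mathbf 1_E\,\mathrm{dist}(q,s)\|_z\ge\tau-\frac{1-\epsilon}{1-\delta}\,\tau\ge\delta\tau.$$

One of the at most $n^2$ values of $(p,q)$ thus contributes at least $(\delta\tau)^z/n^2$ to $\mathbb E[\mathbf 1_E\,\mathrm{dist}(q,s)^z]$. Fix that pair, and put $\rho=\mathrm{dist}(p,q)$. On $E$, the triangle inequality gives

$$\rho/2<\mathrm{dist}(q,s)<\rho/\delta.$$

In particular $\rho>0$. Define $\ell$ by $\Lambda^\ell\le\rho<\Lambda^{\ell+1}$. Since $\Lambda\ge1/\delta$, the pair $(q,\ell)$ is active. Moreover, $f_{pq}(\rho/\delta)^z\ge(\delta\tau)^z/n^2$, and so

$$f_{pq}\ge\left(\frac{2\tau}{G\rho}\right)^z.\tag{4}$$

Let $u$ be the highest cell that contains $p$ but not $q$, and let $v$ be its parent. The two points are separated on level $\ell$ by the diameter bound. They are together on level $\ell+2$ by padding. Hence $u$ lies on the relevant level $\ell$ or $\ell+1$, the fork $v$ belongs to $\mathcal V$, and (W2) holds.

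After $u$ was processed, mass at least $f_{pq}$ remained in it. Its entire capacity had therefore been filled from within, so

$$\lambda(u)\ge c\,x(u)+f_{pq}.\tag{5}$$

As $\lambda(u)\le c\,y(u)$, this proves (W1).

**Other cheap clouds.** Let $y'$ be cheap, with optimal trimming $\lambda'$. Then $W(\lambda,\lambda')<2\tau$. By Markov's inequality and (4), an optimal coupling of $\lambda$ and $\lambda'$ moves less than $f_{pq}$ mass farther than $G\rho$. By (5), $\lambda'$ gives mass more than $c\,x(u)$ to the points of $P$ within $G\rho$ of $u$. The distance from any such point to $q$ is at most

$$G\rho+\operatorname{diam}(u)+\rho<(G+2)\Lambda^{\ell+1}\le\Lambda^{\ell+2}.$$

Since $(q,\ell+3)$ is padded, these points lie in the level-$(\ell+3)$ cell of $q$, which is contained in $u^+$. Thus $c\,y'(u^+)\ge\lambda'(u^+)>c\,x(u)$, which is (W3). □

### B.4 Construction of the tests

A family $\mathcal Y$ of clouds is *$t$-sparse* if its members contain a common multiset $\beta$, possibly empty, such that each difference $y-\beta$ occupies at most $t$ locations. Every group in Step 3 of Algorithm 1 is $t$-sparse.

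**Lemma B.3.** *For a $t$-sparse family $\mathcal Y$, one can construct $(2^Dn\log|P|/\epsilon)^{\mathcal O(tD)}$ tests $\Phi:\mathcal Y\to\{0,\dots,6tnH\}\cup\{\infty\}$, independent of $\zeta$, such that for every $x\in\mathcal Y$ and every center $\nu$, one of them satisfies (2) on $\mathcal Y$.*

*Proof.* We first define some objects in each hierarchy.

**Heavy paths.** A child $u$ of $v$ is *heavy* if $\lfloor\log|u|\rfloor=\lfloor\log|v|\rfloor$, and *light* otherwise. Every cell has at most one heavy child, and the parent of a light cell is a fork. The edges to heavy children partition the cells into *heavy paths*. The cells containing a given point lie on at most $1+\log|P|$ heavy paths.

**Branching.** Let $e_y(v)$ be one less than the number of children of $v$ that meet $y$, or zero if none does. We say that $y$ *branches* at $v$ if $e_y(v)>0$. We have $\sum_ve_y(v)=|\operatorname{supp}y|-1$ and $e_y\ge e_\beta$. Hence

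$$\sum_{v:\ e_\beta(v)=0}e_y(v)\le t\qquad\text{for all }y\in\mathcal Y.\tag{6}$$

The *branch pairs* of $y$ are the pairs $(u,y(u))$ such that $y(u)>0$ and $y$ branches at the parent of $u$. There are at most $2n$ of them.

**Hashing.** Number all forks, all heavy paths, and all pairs $(u,g)$ with $u$ a child of a fork and $g\in[n]$, using distinct integers up to $U=5n|P|$. We will need a hash function that is injective on an unknown set of at most

$$F=2K(2+bn)+2n(2+\lceil\log|P|\rceil)$$

of these objects. The product of their pairwise differences has at most $F^2\log U$ prime factors. So reduction modulo one of the first $\lceil F^2\log U\rceil+1$ primes is injective on them. This gives at most $B$ hash functions with at most $B$ values each, where $B=(F\log U)^{\mathcal O(1)}$.

For a hash function $h$, the *signature* of $y$ is the set of hash values of its branch pairs. We count the signatures that occur in $\mathcal Y$. Let $\mathcal U$ be the set of children of cells where $\beta$ branches, so $|\mathcal U|\le nb$. For each location of $y-\beta$, record its multiplicity and the lowest member of $\mathcal U$ containing it, if any. These records determine all branch pairs $(u,y(u))$ with $u\in\mathcal U$. By (6), there are at most $2t$ other branch pairs. Thus at most $((n+1)(nb+1))^t(B+1)^{2t}$ signatures occur.

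**The tests.** A test is specified by:

- a hierarchy, a hash function $h$, and a signature $\Sigma$ that occurs in $\mathcal Y$;
- sets $V$ and $I$ of hash values, with $|V|\le3t$ and $|I|\le4t$;
- at most $3t$ triples $(a,i,g)$, where $a$ is a hash value, $i\in\{0,1,2\}$ and $g\in[n]$.

It gives $y$ the value $\infty$ unless both of the following hold.

- (T1) The signature of $y$ is $\Sigma$.
- (T2) If a light cell $u$ meets $y$ and its parent hashes into $V$, then $h(u,y(u))\in I$.

A triple $(a,i,g)$ *counts* a cell $w$ for $y$ if the heavy path of $w$ hashes to $a$, the level of $w$ is relevant and congruent to $i$ modulo $3$, and $y(w)\ge g$. When (T1) and (T2) hold, $\Phi(y)$ is the number of counted cells, summed over the triples.

A cloud meets at most $n$ cells per level, so finite scores are at most $3t\cdot n\cdot2H$. The number of tests is at most

$$JB\,((n+1)(nb+1))^t(B+1)^{9t}(3nB+1)^{3t},$$

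which is within the stated bound.

**Only $3t$ forks matter.** Fix $x$ and $\nu$, and take the hierarchy and the set $\mathcal V$ from Lemma B.2. Choose $h$ injective on the following objects, which number at most $F$:

- the forks in $\mathcal V$, their heavy paths, and all pairs $(u,g)$ with $u$ a child of one of them;
- the branch pairs of $x$, the heavy paths of cells that meet $x$, and the parents of light cells that meet $x$.

Let $\Sigma$ be the signature of $x$. By (T1), it suffices to handle the set $\mathcal Z$ of cheap clouds in $\mathcal Y$ with signature $\Sigma$. For each $y\in\mathcal Z$, fix a witness $u_y$, its parent $v_y$, and a point $q_y$ of $x$ in $v_y\setminus u_y$. We claim that

$$y\text{ has no point in }v_y\setminus u_y.\tag{7}$$

Otherwise $(u_y,y(u_y))$ would be a branch pair of $y$. By injectivity it would also be a branch pair of $x$, contradicting (W1).

Since $y$ contains $\beta$, (7) shows that $\beta$ does not branch at $v_y$. It also shows that $q_y$ is one of the at most $t$ locations of $x-\beta$.

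Suppose that $q_y=q_{y'}$ and that $v_{y'}$ is at least three levels below $v_y$. Then $u_{y'}^+$ contains $q_y$ and lies strictly below $v_y$, so it is contained in $v_y\setminus u_y$. By (W3) for $u_{y'}$, the cloud $y$ has a point there, contradicting (7). Each location therefore accounts for at most three forks, and $\mathcal V^*=\{v_y:y\in\mathcal Z\}$ has at most $3t$ members.

**The separating test.** Set $V=h(\mathcal V^*)$ and

$$I=\{h(u,x(u)):u\text{ is a child of a fork in }\mathcal V^*,\ x(u)>0\}.$$

By (6), $|I|\le|\mathcal V^*|+t\le4t$. For each distinct heavy cell $u$ among the witnesses $u_y$, include the triple

$$\big(h(\text{heavy path of }u),\ \operatorname{level}(u)\bmod3,\ x(u)+1\big).$$

There is at most one such cell for each fork in $\mathcal V^*$.

The cloud $x$ satisfies (T1). It also satisfies (T2): if a light cell meets $x$ and its parent hashes into $V$, then that parent lies in $\mathcal V^*$ by injectivity. So $\Phi(x)<\infty$. Now let $y\in\mathcal Z$.

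*Case 1: $u_y$ is light.* If $y$ satisfied (T2), injectivity would give $y(u_y)=x(u_y)$, contradicting (W1). Thus $\Phi(y)=\infty$.

*Case 2: $u_y$ is heavy.* Consider any triple, arising from a witness $u$, and any cell $w$ that it counts for $x$. By injectivity, $w$ lies on the heavy path of $u$. Since $x(w)>x(u)$, it lies strictly above $u$. Their levels are congruent modulo $3$, so $w\supseteq u^+$. By (W3), $y(w)\ge x(u)+1$, and the triple counts $w$ for $y$ as well. In addition, the triple of $u_y$ counts $u_y$ for $y$ but not for $x$. Hence $\Phi(y)>\Phi(x)$. □

### B.5 Analysis of the coreset (Theorem 4.2 and Corollary 4.4)

**Proposition B.4.** *Let $\mathcal Y$ be a $t$-sparse family whose points have at most $H$ scales, where $H\ge2$. Repeated selection yields $\mathcal S\subseteq\mathcal Y$, independent of $\zeta$, of size $H^{k-1}(2^Dkn\log H/\epsilon)^{\mathcal O(ktD)}$. For every $x\in\mathcal Y$ and all centers $\nu_1,\dots,\nu_k$, some $y\in\mathcal S$ satisfies*

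$$\mathcal W(y,\nu_j)\ge(1-\epsilon)\,\mathcal W(x,\nu_j)\quad\text{for all }j\in[k].\tag{8}$$

*Proof.* Consider one selection step. For each $j$, let $\Phi_j$ satisfy (2) for $x$ and $\nu_j$. The cloud $y$ kept from the bucket of $x$ has $\Phi_j(y)\le\Phi_j(x)$ for all $j$. It is therefore cheap for none of the centers, which is (8) with the accuracy of that step. Each tuple of tests keeps at most $(6tnH+1)^{k-1}$ clouds.

On a current family of $N\ge2$ clouds, use accuracy $\epsilon/(2\log N)$, and let $P$ be the union of their supports. Then $|P|\le nN$, and $P$ still has at most $H$ scales. The round keeps

$$N'\le H^{k-1}(a\log N)^{\kappa}\quad\text{clouds, where }a=2^Dn/\epsilon\text{ and }\kappa=\mathcal O(ktD).\tag{9}$$

Stop when $N'=1$ or $N'>\sqrt N$. Between consecutive rounds, $\log N$ at least halves, and it is at least $1$ in the last round. So the accuracies sum to at most $\epsilon$, and (8) holds for the final family.

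If the last round has $N'>\sqrt N$, then (9) gives $\frac12\log N\le k\log H+\kappa\log a+\kappa\log\log N$. Hence

$$\log N=\mathcal O(k\log H+\kappa\log a+\kappa^2)\le(ka\log H)^{\mathcal O(1)}.$$

Substituting this into (9) gives the size. □

*Proof of Theorem 4.2.* **Correctness.** Steps 1 and 2 each move a cloud by at most $r$ under $W$. By Lemma A.1, together they change its robust distance to any center by at most $\epsilon\Gamma/8$. Step 3 applies Proposition B.4 with accuracy $\epsilon/2$. Using (8) for a cloud attaining $\mathsf{cost}(Q,C)$, and then (1), we obtain

$$\mathsf{cost}(S,C)\ge(1-\epsilon/2)\,\mathsf{cost}(Q,C)-\epsilon\Gamma/4\ge(1-\epsilon)\,\mathsf{cost}(Q,C).$$

**Number of groups.** Let $t<n$, and let $y^0\in Q^0$ correspond to $y\in Q$. Whenever $y$ extends the list of cores, $y^0$ is farther than $r$ from all earlier cores and is itself added. These $y^0$ are thus $r$-separated. By (3), the list is extended at most $N_t$ times, so there are at most $n^tN_t$ groups.

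**Number of scales.** Every input point has mass at least $1/n$ in its cloud. It therefore lies within $2nR$ of a point of the first cloud. All positive distances in the net exceed $r$. Any distance above $8nR$ is within a factor of $2$ of a distance inside the first cloud. Thus we may take $H=\mathcal O(n^2+\log(nR/r))=\mathcal O(n^2L)$.

Multiplying the bound of Proposition B.4 by the number of groups gives the size. The running time in Section 3.1 follows by evaluating all tuples of tests on all clouds. □

*Proof of Corollary 4.4.* Snap the atoms as in Step 2. The preceding argument, with $2R/\alpha$ in place of $2nR$, gives $H=\mathcal O(L/\alpha^2)$. Let $M=\lceil3/(\alpha\eta)\rceil$. Round each weight of a snapped measure $\mu$ up or down to a multiple of $1/M$, keeping total mass one. The result is an $M$-point cloud $y_\mu$ with $(1-\eta/3)\mu\le y_\mu\le(1+\eta/3)\mu$ as measures.

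Define $\zeta'$ by $1-\zeta'=(1-\zeta)(1+\eta/3)$. Then

$$\frac{\mu}{1-\zeta}\ge\frac{y_\mu}{1-\zeta'}\ge\frac{\mu}{1-\zeta+\eta},$$

so $\mathcal W_\zeta(\mu,\cdot)\le\mathcal W_{\zeta'}(y_\mu,\cdot)\le\mathcal W_{\zeta-\eta}(\mu,\cdot)$. The clouds $y_\mu$ form an $n$-sparse family with $\beta$ empty. Apply Proposition B.4 with accuracy $\epsilon/2$ and outlier mass $\zeta'$, and absorb the snapping error by (1) as above. □

### B.6 Lower bounds (Theorem 4.3)

For each $\mu\in Q$, we give centers for which every other input has cost less than $1-\epsilon$ times that of $\mu$. Then $\mu$ belongs to every coreset. If exactly $k$ distinct centers are required, small perturbations of one center can be added, since the inequalities are strict.

**(a)** For distinct words $a,a'\in[2^d]^h$ that first differ at position $i$, put $\varrho(a,a')=2\epsilon\cdot2^{h-i}$ and $\bar\varrho=\min(\varrho,1)$. Both are ultrametrics, and $\varrho$ has doubling dimension $d$. Take points $p_a,q_a,s_a$ with

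$$\mathrm{dist}(p_a,p_{a'})=\bar\varrho,\qquad\mathrm{dist}(q_a,q_{a'})=\left(\frac{\varrho^z-(1-\zeta)\bar\varrho^z}{\zeta}\right)^{1/z},\qquad\mathrm{dist}(s_a,p_a)=1+2\epsilon.$$

All other distances from $s_a$ to the $p$-points and $s$-points equal $1$. The $q$-points are at one common, sufficiently large distance from the rest. This is a metric, because the $q$-distances are an increasing function of an ultrametric and $2\epsilon\le\bar\varrho\le1$.

Let $\mu_a=(1-\zeta)\delta_{p_a}+\zeta\delta_{q_a}$. Then $W(\mu_a,\mu_{a'})=\varrho$ and $\widetilde{\mathcal W}(\mu_a,\mu_{a'})=\bar\varrho$. Thus $2R=2^h\epsilon$. For large $h$, some $k+1$ words are pairwise at $\bar\varrho$-distance $1$, so $\Gamma=1$. The center $\delta_{s_a}$ has cost $1+2\epsilon$ for $\mu_a$ and cost $1<(1-\epsilon)(1+2\epsilon)$ for all other inputs. Finally, $|Q|=2^{dh}=(2R/(\epsilon\Gamma))^d$.

In the remaining parts, we make $\Gamma$ positive by *shifting*: each input is translated by one of $k+1$ vectors, and each vector is used at least once. A translation of length $\sigma$ changes each cost by at most $\sigma$. Any $k$ inputs miss one of the shifts. So $\Gamma$ is at least the least distance between the supports of differently shifted inputs.

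**(b)** Let $h\ge k$, $M=4^{h+1}$ and $\gamma=n^{-1/z}$. For each $l\in\mathbb Z_{\ge0}^k$ with $\sum_il_i=h$, let $x_l$ consist of $n-k$ copies of $0$ and the points $iM+4^{l_i}$ for $i\in[k]$. For this cloud, use the centers

$$\nu_i=(1-w_i)\delta_0+w_i\delta_{iM},\qquad w_i=4^{-zl_i}/n.$$

Since $k\le\zeta n$, any input can serve each atom of $\nu_i$ from its nearest location. Hence $\mathcal W(x_{l'},\nu_i)=\gamma\,4^{l_i'-l_i}$. The cost of $x_l$ is $\gamma$. Every other cloud has $l_i'<l_i$ for some $i$, so its cost is at most $\gamma/4$.

Shift by $j\gamma/(8k)$ for $0\le j\le k$. The two costs become at least $7\gamma/8$ and at most $3\gamma/8$, which suffices. The unshifted points are integers, so $\Gamma\ge\gamma/(8k)$. Also $R\le4^h$, so $L=\mathcal O(h)$, while $|Q|=\binom{h+k-1}{k-1}$. Deleting the $k$ outer points leaves $k+1$ point masses within $\gamma/8$ of each other, so $N_k=\mathcal O(1)$.

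**(c)** Take a $4\sqrt\epsilon$-net of the unit ball of $\mathbb R^{td-1}$, and lift it to a hemisphere in $\mathbb R^{td}$. By volume, this gives a set $V$ of at least $(16\epsilon)^{-(td-1)/2}$ unit vectors. Distinct members satisfy $\|v+v'\|\le\sqrt{4-16\epsilon}\le2-4\epsilon$.

For $g\in\mathbb R^{td}$ with $\|g\|\le1$ and blocks $g_1,\dots,g_t\in\mathbb R^d$, let $T(g)=\{10i\,e_1+g_i:i\in[t]\}$. Put $\theta=\epsilon/4$ and $\gamma=\theta^k/\sqrt n$. For $\mathbf v\in V^k$, let $g(\mathbf v)=\sum_j\theta^jv_j$, and let $x_{\mathbf v}$ consist of $T(g(\mathbf v))$ and $n-t$ copies of $0$.

For this cloud, put $g^{(j)}=\sum_{i<j}\theta^iv_i-\theta^jv_j$. Let $\nu_j$ have mass $\theta^{2(k-j)}/n$ at each point of $T(g^{(j)})$ and the rest at $0$. Again each atom is served from its nearest location, so

$$\mathcal W(x_{\mathbf v'},\nu_j)=\gamma\,\theta^{-j}\,\|g(\mathbf v')-g^{(j)}\|.$$

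For $\mathbf v'=\mathbf v$, this is at least $\gamma(2-\epsilon/2)$ for all $j$. If $\mathbf v'$ first differs from $\mathbf v$ at position $j$, it is at most $\gamma(2-7\epsilon/2)$.

Shift along the last axis of $\mathbb R^{d+1}$ by $j\gamma\epsilon/(4k)$ for $0\le j\le k$. The required gap persists, because $2-13\epsilon/4<(1-\epsilon)(2-3\epsilon/4)$. Moreover, $\Gamma\ge\gamma\epsilon/(4k)$ and $R\le2$. Deleting the $t$ outer points leaves collinear point masses within $\gamma\epsilon/4$ of each other. This gives the bounds on $L$ and $N_t$, and $|Q|=|V|^k$.

**(d)** Write $\mu_p=(1-p)\delta_0+p\delta_1$. For $p\in[1/3,2/3]$, the trimmings of $\mu_p$ are the measures $\mu_q$ with $q\in[(3p-1)/2,\,3p/2]$. Let $m\ge3$, $\theta=1/(2m+2)$ and $\gamma=\theta^{1/z}$. For $a\in[m]$, choose the input whose interval is $[a\theta,\,a\theta+1/2]$.

The centers $\mu_{(a-1)\theta}$ and $\mu_{(a+1)\theta+1/2}$ give cost $\gamma$ to the $a$-th input and cost $0$ to all others. Shift by $0$, $\gamma/16$ and $\gamma/8$. The required gap persists, and now $\Gamma\ge\gamma/16$ and $R\le1$. Hence $m=\Omega((R/\Gamma)^z)$. □
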